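\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{thm}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rgrad}{\nabla_{\mathcal R}F_\sigma}
\newcommand{\Fev}{\mathcal{F}_{\tau,D,D_b}}

\title{A Shorter Ode to an ODE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof of the depth-independent convergence theorem of Choromanski et al.\ for $\mathrm{ODEtoODE}$ policies trained with evolution strategies. The original proof carries Lipschitz estimates through the matrix flow, the main flow and the environment. None of these estimates is needed: the scores are assumed bounded, and that alone controls the smoothed objective. We obtain the rate $O(\tau^{-1/2})$ in place of $O(\tau^{-1/2+\epsilon})$, without Lipschitz assumptions and without assuming that the iterates stay bounded. The original statement conditions on bounded iterates, while its proof treats that condition as a hypothesis. We show that, read as conditioning on an event of arbitrarily small probability, the statement is false. Our bound repairs it: it holds conditionally on any event of positive probability, at a cost logarithmic in that probability.
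\end{abstract}

\section{Introduction}

A Neural ODE \cite{chen} replaces the layers of a deep network by the flow of a differential equation. In the $\mathrm{ODEtoODE}$ architecture of Choromanski et al.\ \cite{ode}, the weights follow a second flow:
\[
\dot{\mathbf x}_t=f(\mathbf W_t\mathbf x_t),\qquad \dot{\mathbf W}_t=\mathbf W_t\,b_\psi(t,\mathbf W_t).
\]
The function $b_\psi$ takes skew-symmetric values, so weights that start orthogonal remain so.

The main theorem of that paper \cite[Theorem 1]{ode} concerns a reinforcement learning policy given by an $N$-step discretization of this system and trained with evolution strategies (ES). It asserts that, given bounded iterates, one of the first $\tau$ iterates has expected squared Riemannian gradient norm $O(\tau^{-1/2+\epsilon})$, uniformly in the depth $N$. Most of its proof bounds the sensitivity of the total score to the parameters. This takes a perturbation formula for the matrix exponential and five recursive estimates, for weights, activations and states. One may ask how much of the architecture the theorem really uses.

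We show that it uses none. ES follows the gradient of a Gaussian convolution, and derivatives of a convolution can be placed on the Gaussian. The only quantitative information needed about the score is then its supremum, which the hypotheses of \cite{ode} already bound independently of $N$. Our contributions are these:
\begin{itemize}
\item We prove the convergence theorem from a single one-step inequality, with fewer assumptions, a better rate in $\tau$ and an explicit constant (Sec.~\ref{sec:step} and \ref{sec:conv}).
\item We settle the role of the bounded-iterates condition. As a hypothesis it can be dropped. As a conditioning event it requires a term that depends on its probability (Sec.~\ref{sec:cond}).
\end{itemize}
The Appendix contains complete proofs. They use only calculus and elementary probability, and invoke no result from the works cited.

\section{Related work}

Our tools are standard. What we add is the observation that they replace the whole sensitivity analysis of \cite{ode}, together with a correct treatment of the conditioning. We know of no earlier proof of the theorem other than the original one.

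\textbf{Smoothing bounded functions.} Gaussian smoothing underlies ES \cite{salimans} and was analyzed by Nesterov and Spokoiny \cite{ns}. It is well known that boundedness suffices to control the derivatives of the smoothed function. See \cite{salman} for the gradient, and Cho and Han \cite{cho} for the same Hessian computation as ours. In Euclidean space, convergence of smoothing methods for nonsmooth or discontinuous objectives is studied by Xu \cite{xu} and Andrieu et al.\ \cite{andrieu}. Miasojedow and Zakrzewski \cite{mz} treat bounded Borel objectives with a compactly supported kernel. These are the closest precedents for our argument.

\textbf{Optimization on matrix manifolds.} As in \cite{ode}, we telescope a one-step ascent inequality, following Bonnabel \cite{bonnabel} and Ghadimi and Lan \cite{gl}. Our second-moment bound for the ES estimator is also the one in \cite{ode}. Expanding the objective along the update curve is the approach of Boumal, Absil and Cartis \cite{bac}. The identity for the initial slope on a Stiefel manifold appears in Wen and Yin \cite{wy}.

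\textbf{Exponential moments.} Bounding the exponential moment of a bounded increment by its first two moments is the device behind Freedman's inequality \cite{freedman}. See \cite{liu} for exponential moments in the analysis of stochastic gradient methods. Discarding the first half of the iterates to remove a logarithm is borrowed from suffix averaging \cite{rss}.

\section{Training ODEtoODEs with evolution strategies}
\label{sec:setup}

We recall the setting of \cite[Sec.~4.2]{ode}. For matrices and tuples of matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the entrywise Euclidean inner product and norm. Our upper bounds therefore also hold if gradient blocks are measured in the spectral norm.

\subsection{The policy and the objective}

Let $\mathcal{ST}(d_1,d_2)$ be the set of $d_1\times d_2$ matrices with orthonormal columns if $d_1\ge d_2$, and with orthonormal rows otherwise. Put $\mathcal O(n)=\mathcal{ST}(n,n)$, and let $\mathbb S(n)$ be the space of symmetric $n\times n$ matrices. The parameter $\theta=(\mathbf\Omega_1,\mathbf\Omega_2,\mathbf b,\mathbf N,\mathbf Q,\mathbf W_0)$ ranges over
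\[
\mathbb D=\mathcal{ST}(n,d)\times\mathcal{ST}(m,n)\times\R^n\times\mathbb S(n)\times\mathbb S(n)\times\mathcal O(n)\subset\R^p,
\]
where $p=nd+mn+n+3n^2$ does not depend on $N$. The policy is $g_\theta(\mathbf s)=\mathbf\Omega_2\mathbf x_N$, where $\mathbf x_0=\mathbf\Omega_1\mathbf s$ and, for $i=1,\dots,N$,
\[
\mathbf W_i=\mathbf W_{i-1}\exp\Bigl(\tfrac1N[\mathbf W_{i-1}^\top\mathbf Q\mathbf W_{i-1},\mathbf N]\Bigr),\qquad
\mathbf x_i=\mathbf x_{i-1}+\tfrac1N f(\mathbf W_i\mathbf x_{i-1}+\mathbf b).
\]
Here $[\cdot,\cdot]$ is the commutator and $f:\R\to\R$ acts entrywise. An environment $\mathrm{env}:\R^d\times\R^m\to\R^d\times\R$ and a fixed initial state $\mathbf s_0$ determine the total score
\[
F(\theta)=\sum_{k=1}^K l_k,\qquad(\mathbf s_k,l_k)=\mathrm{env}\bigl(\mathbf s_{k-1},g_\theta(\mathbf s_{k-1})\bigr).
\]
These formulas define $F$ on all of $\R^p$. This is needed, here as in \cite{ode}, because ES evaluates $F$ at perturbed points outside $\mathbb D$.

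\begin{assumption}\label{as}
The maps $f$ and $\mathrm{env}$ are Borel, and there is $M>0$ such that the score returned by $\mathrm{env}$ lies in $[-M,M]$ for every input.
\end{assumption}

Assumptions 4.2 and 4.3 of \cite{ode} impose the same bound $M$ and also make $f$ and $\mathrm{env}$ Lipschitz, so they imply Assumption~\ref{as}. We use only the following consequence:
\begin{equation}\label{eq:B}
F\text{ is Borel and }|F|\le B:=KM\text{ on }\R^p,\text{ for every }N.
\end{equation}

\subsection{The algorithm}

Fix $\sigma>0$ and an integer $v\ge1$. With independent $\xi,\xi_1,\dots,\xi_v\sim\mathcal N(0,I_p)$, the smoothed objective and the ES estimator are
\[
F_\sigma(\theta)=\E F(\theta+\sigma\xi),\qquad
\widetilde\nabla F_\sigma(\theta)=\frac1{\sigma v}\sum_{w=1}^vF(\theta+\sigma\xi_w)\,\xi_w .
\]
Call $\mathbf\Omega_1,\mathbf\Omega_2,\mathbf W_0$ the \emph{Stiefel blocks} of $\theta\in\mathbb D$, and $\mathbf b,\mathbf N,\mathbf Q$ its \emph{flat blocks}. Write $G_X$ for the component of a tuple $G$ that corresponds to the block $X$. Define a linear map $P_\theta$ on $\R^p$ and, for $A$ in its range, a curve $\gamma_{\theta,A}$ in $\mathbb D$ by
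\[
\begin{array}{lll}
X\text{ Stiefel:}\quad&(P_\theta G)_X=G_XX^\top-XG_X^\top,\quad&\gamma_{\theta,A}(s)_X=\exp(sA_X)X,\\[3pt]
X\text{ flat:}&(P_\theta G)_X=\Pi G_X,&\gamma_{\theta,A}(s)_X=X+sA_X.
\end{array}
\]
The orthogonal projection $\Pi$ is the identity for $\mathbf b$, and $H\mapsto\frac12(H+H^\top)$ for $\mathbf N$ and $\mathbf Q$. The Riemannian gradient of \cite{ode} is $\rgrad(\theta)=P_\theta\nabla F_\sigma(\theta)$.

An \emph{ES step of size $\alpha$} draws fresh perturbations and moves $\theta$ to
\[
\theta^+=\gamma_{\theta,A}(\alpha),\qquad A=P_\theta\widetilde\nabla F_\sigma(\theta).
\]
Starting from a deterministic $\theta^{(0)}\in\mathbb D$, we obtain $\theta^{(t)}$ from $\theta^{(t-1)}$ by an ES step of size $\alpha_t=t^{-1/2}$.\footnote{We correct two misprints in \cite{ode}, in agreement with the proofs there. The factor $\mathbf W_{i-1}$ in the matrix flow is printed as $\mathbf G_{i-1}$, and the estimator for step $t$ is printed at $\theta^{(t)}$ instead of $\theta^{(t-1)}$.}

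\section{Theoretical results}

Throughout, Assumption~\ref{as} is in force and $\kappa=(3+\sigma)\,pB^2/\sigma^4$. Neither $B$ nor $\kappa$ depends on $N$.

\subsection{Bounded scores control an ES step}
\label{sec:step}

The following is the usual ascent inequality in exponential form. This form is what will allow us to condition on an arbitrary event.

\begin{lemma}[one ES step]\label{lem:step}
For every $\theta\in\mathbb D$ and $\alpha>0$, an ES step of size $\alpha$ satisfies
\[
\E\exp\Bigl(\frac{\alpha\|\rgrad(\theta)\|^2}{4B}-\frac{F_\sigma(\theta^+)-F_\sigma(\theta)}{2B}\Bigr)\le e^{\kappa\alpha^2}.
\]
\end{lemma}

\subsection{Convergence independent of depth}
\label{sec:conv}

\begin{thm}\label{th:main}
For every $\tau\ge1$ and every event $\mathcal G$ of positive probability,
\begin{equation}\label{eq:main}
\min_{0\le\tau'<\tau}\E\bigl[\|\rgrad(\theta^{(\tau')})\|^2\bigm|\mathcal G\bigr]
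\le\frac{8B}{\sqrt\tau}\Bigl(1+\kappa+\log\frac1{\Prob(\mathcal G)}\Bigr).
\end{equation}
In particular, $\min_{0\le\tau'<\tau}\E\|\rgrad(\theta^{(\tau')})\|^2\le8B(1+\kappa)\,\tau^{-1/2}$.
\end{thm}

To compare with \cite{ode}, fix $D,D_b>0$. Let $\Fev$ be the condition that $\|\mathbf N^{(t)}\|_2,\|\mathbf Q^{(t)}\|_2<D$ and $\|\mathbf b^{(t)}\|_2<D_b$ for all $t\le\tau$. The conclusion of \cite[Theorem 1]{ode} is that, for every $\epsilon>0$,
\begin{equation}\label{eq:orig}
\min_{0\le\tau'<\tau}\E\bigl[\|\rgrad(\theta^{(\tau')})\|^2\bigm|\Fev\bigr]\le\mathcal E\,\tau^{-1/2+\epsilon},
\quad\text{with }\mathcal E\text{ independent of }N.
\end{equation}
The proof there takes $\Fev$ as a standing hypothesis and then computes ordinary expectations. In that sense, Theorem~\ref{th:main} gives \eqref{eq:orig} in full, with $\mathcal E=8B(1+\kappa)$. It does so even for $\epsilon=0$, and whether or not the hypothesis holds.

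Our constant is polynomial in the horizon $K$ and free of $D$ and $D_b$. The constant in \cite{ode} contains $e^{4D^2}$ and can be exponential in $K$, although for small $\sigma$ it scales as $\sigma^{-3}$, against our $\sigma^{-4}$.

\subsection{Conditioning on bounded iterates}
\label{sec:cond}

One can also read the left side of \eqref{eq:orig} literally, as an expectation under the law conditioned on $\Fev$. The original proof does not cover this reading, because the ES estimator need not be unbiased under that law. Theorem~\ref{th:main} does apply, with $\mathcal G=\Fev$. For any constant $C\ge0$ it gives \eqref{eq:orig}, with $\mathcal E=8B(1+\kappa+C)$, whenever
\[
\Prob(\Fev)\ge\exp(-C\tau^{\epsilon}).
\]
Some restriction is unavoidable, since without one the literal statement is false.

\begin{proposition}\label{prop:false}
There is an instance satisfying all assumptions of \cite{ode} with the following property. For all $\sigma,D,D_b>0$ and every $\theta^{(0)}$ satisfying $\mathcal F_{0,D,D_b}$, each event $\Fev$ has positive probability, and the left side of \eqref{eq:orig} is at least a positive constant independent of $\tau$.
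\end{proposition}

\section{Conclusion}

The depth-independent convergence of ES for $\mathrm{ODEtoODE}$s follows from the bound on the scores, one Taylor expansion and a telescoping sum. The same argument gives a valid bound under conditioning, and no estimate on either flow is required.

\section{Broader impact}

\paragraph{Other policies:} Since we use only \eqref{eq:B}, Theorem~\ref{th:main} holds for any Borel policy with the same parameter space. The rate is therefore not by itself evidence in favor of orthogonal weights. The gradient stabilization result \cite[Lemma 4.1]{ode}, which does use orthogonality, is a separate statement and is unaffected.

\newpage
\appendix
\section*{APPENDIX: A Shorter Ode to an ODE}

\section{Proof of Lemma \ref{lem:step}}

\begin{proof}
Since $F$ is bounded, we may differentiate the Gaussian density under the integral defining $F_\sigma$. Thus $F_\sigma$ is smooth, and for $y\in\R^p$ and a unit vector $u$,
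\[
\partial_uF_\sigma(y)=\frac1\sigma\E\bigl[F(y+\sigma\xi)\langle u,\xi\rangle\bigr],\qquad
\partial_u^2F_\sigma(y)=\frac1{\sigma^2}\E\bigl[F(y+\sigma\xi)(\langle u,\xi\rangle^2-1)\bigr].
\]
As $\E\langle u,\xi\rangle^2=1$, we have everywhere
\begin{equation}\label{eq:der}
|F_\sigma|\le B,\qquad|\partial_uF_\sigma|\le B/\sigma,\qquad|\partial_u^2F_\sigma|\le2B/\sigma^2.
\end{equation}

Put $G=\nabla F_\sigma(\theta)$, $R=P_\theta G$ and $A=P_\theta\widetilde\nabla F_\sigma(\theta)$. The formula for $\partial_uF_\sigma$ shows that the estimator has mean $G$. Stiefel matrices have operator norm $1$, so $P_\theta$ has operator norm at most $2$. Hence, by linearity of $P_\theta$ and convexity of $\|\cdot\|^2$,
\begin{equation}\label{eq:A}
\E A=R,\qquad\E\|A\|^2\le\frac{4B^2}{\sigma^2}\E\|\xi\|^2=\frac{4pB^2}{\sigma^2}.
\end{equation}

Let $\gamma=\gamma_{\theta,A}$ and $\varphi(s)=F_\sigma(\gamma(s))$. On a Stiefel block, the first two derivatives of $\gamma$ are $e^{sA_X}A_XX$ and $e^{sA_X}A_X^2X$, where $e^{sA_X}$ is orthogonal because $A_X$ is skew-symmetric. On a flat block they are $A_X$ and $0$. So $\|\gamma'\|\le\|A\|$ and $\|\gamma''\|\le\sum_X\|A_X\|^2=\|A\|^2$. The chain rule and \eqref{eq:der} give
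\begin{equation}\label{eq:phi}
|\varphi'|\le\frac B\sigma\|A\|,\qquad|\varphi''|\le\Bigl(\frac{2B}{\sigma^2}+\frac B\sigma\Bigr)\|A\|^2.
\end{equation}

The initial slope $\varphi'(0)=\langle G,\gamma'(0)\rangle$ is linear in $A$, so its mean is found by substituting $R$ for $A$. A flat block contributes $\langle G_X,\Pi G_X\rangle=\|R_X\|^2$. A Stiefel block contributes
\[
\langle G_X,R_XX\rangle=\langle G_XX^\top,R_X\rangle=\tfrac12\|R_X\|^2,
\]
because $\frac12R_X$ is the skew-symmetric part of $G_XX^\top$. Therefore $\E\varphi'(0)\ge\frac12\|R\|^2$.

Now let $Z=(\varphi(\alpha)-\varphi(0))/(2B)$, so that $|Z|\le1$. By \eqref{eq:A} and \eqref{eq:phi}, Taylor's theorem and the mean value theorem give, respectively,
\[
\E Z\ge\frac{\alpha\|R\|^2}{4B}-\frac{(2+\sigma)pB^2}{\sigma^4}\alpha^2,\qquad
\E Z^2\le\frac{pB^2}{\sigma^4}\alpha^2.
\]
Since $e^{-z}\le1-z+z^2$ on $[-1,1]$,
\[
\E e^{-Z}\le1-\frac{\alpha\|R\|^2}{4B}+\kappa\alpha^2\le\exp\Bigl(\kappa\alpha^2-\frac{\alpha\|R\|^2}{4B}\Bigr).\qedhere
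\]
\end{proof}

\section{Proof of Theorem \ref{th:main}}

\begin{proof}
All sums run over the integers $t$ with $\tau/2<t\le\tau$. There are $\lceil\tau/2\rceil$ of them, each between $\lceil\tau/2\rceil$ and $\tau$, so $\sum\alpha_t^2\le1$ and $\sum\alpha_t\ge\sqrt\tau/2$. Put
\[
S=\frac1{4B}\sum\alpha_t\|\rgrad(\theta^{(t-1)})\|^2,\qquad
Z_t=\frac{F_\sigma(\theta^{(t)})-F_\sigma(\theta^{(t-1)})}{2B}.
\]
Each step uses fresh perturbations, so Lemma~\ref{lem:step} holds conditionally on the preceding steps. Applying it successively, from the last step backwards, gives
\[
\E\exp\Bigl(S-\sum Z_t\Bigr)\le\exp\Bigl(\kappa\sum\alpha_t^2\Bigr)\le e^\kappa.
\]
The sum $\sum Z_t$ telescopes and is at most $1$, so $\E e^S\le e^{1+\kappa}$. By Jensen's inequality,
\[
\frac{\sqrt\tau}{8B}\min_{0\le\tau'<\tau}\E\bigl[\|\rgrad(\theta^{(\tau')})\|^2\bigm|\mathcal G\bigr]
\le\E[S\mid\mathcal G]\le\log\E[e^S\mid\mathcal G]\le\log\frac{e^{1+\kappa}}{\Prob(\mathcal G)}.\qedhere
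\]
\end{proof}

\section{Proof of Proposition \ref{prop:false}}

This example plays no part in the proof of Theorem~\ref{th:main}.

\begin{proof}
Take $d=m=n=K=N=1$, $\mathbf s_0=0$, $f(x)=x$ and $\mathrm{env}(s,a)=(0,\tanh a)$. The score is bounded by $1$, both maps are $1$-Lipschitz, $f(0)=0$ and $|f'|=1$. So all assumptions of \cite{ode} hold. The objective is $F(\theta)=\tanh(\Omega_2b)$.

Let $U\sim\mathcal N(\Omega_2,\sigma^2)$ and $V\sim\mathcal N(b,\sigma^2)$ be independent, and let $\rho$ be the density of $U$. The function $h(u)=\E\cosh^{-2}(uV)$ is even and takes values in $(0,1]$, so
\[
\partial_bF_\sigma(\theta)=\E\bigl[U\cosh^{-2}(UV)\bigr]=\int_0^\infty u\,h(u)\bigl(\rho(u)-\rho(-u)\bigr)\,du .
\]
On $\mathbb D$ we have $\Omega_2=\pm1$, and $\rho(u)-\rho(-u)$ has the sign of $\Omega_2$ for every $u>0$. Thus $\partial_bF_\sigma$ is a continuous function of $(\Omega_2,b)$ alone, with no zero on the compact set $\{\pm1\}\times[-D_b,D_b]$. Its square is at least some $c>0$ there. It is a component of $\rgrad$, so on the event $\Fev$ we have $\|\rgrad(\theta^{(\tau')})\|^2\ge c$ for all $\tau'\le\tau$.

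It remains to check that $\Prob(\Fev)>0$. Each step changes each flat block by at most $\sigma^{-1}\max_w\|\xi_w\|$, and $\theta^{(0)}$ satisfies the required inequalities strictly. Hence $\Fev$ occurs whenever all $\tau v$ Gaussian perturbations lie in a sufficiently small ball about the origin, which has positive probability.
\end{proof}

\end{document}
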